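\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{Remark}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathsf{H}}
\newcommand{\hm}{\mathsf{h}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Blind Over-the-Air Aggregation with\\ Few Feedback Rounds: An $RK^{1/R}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many uplink slots a server needs to recover the sum of $K$ lattice-quantized model updates when no device knows its current channel. The channels are block fading, and the transmission is divided into $R$ rounds. The server may broadcast anything between rounds, but every channel it can report is already outdated. For a fixed number of antennas, large models, and $R\le\ln K$, we prove that $\Theta(RK^{1/R})$ slots are necessary and sufficient in a high-resolution regime where the signal-to-noise ratio (SNR) is at least a fixed polynomial in $K$. One broadcast thus lowers the cost from order $K$ to order $\sqrt K$, and no code does better. The scheme combines modulo-lattice arithmetic with a coded-caching schedule, and it approaches the exponent $1/R$ with models of polynomial size. The converse holds at every SNR and model size, for arbitrary nonlinear codes and unrestricted feedback. We also prove that if each device learns only its own past channels, then $\Omega(K/4^R)$ slots are required in the same regime.
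\end{abstract}

\section{Introduction}
Wireless edge devices hold much of the data from which models are trained. Federated learning (FL) leaves the data on the devices and has a server average their model updates \cite{mcmahan}. With orthogonal access, the uplink cost of one average is proportional to the number of devices $K$. Over-the-air computation avoids this growth by letting the channel add the updates \cite{nazer07}. Over fading channels, however, the additions are coherent only if the devices compensate for their current coefficients. This requires channel state information at the transmitters (CSIT).

Blind schemes do without CSIT. In the compute-update scheme \texttt{FedCPU} of Azimi-Abarghouyi and Varshney \cite{fedcpu}, the devices transmit lattice points and the server decodes an integer combination of them. The coefficients are chosen to suit the channel, and their mismatch with the all-one vector enters the optimality gap. That work seeks to approach ideal aggregation with few antennas. It leaves open what ideal aggregation costs.

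The model of \cite{fedcpu} contains a resource that bears on this question. The server learns each channel after the transmission, and it has an error-free downlink. Since the channels are independent across slots, a broadcast cannot help the devices predict them. It can, however, tell each device what interference it has caused. Every broadcast interrupts the uplink, so a system can afford only a few of them. This work finds the tradeoff between the number of broadcasts and the number of slots.

\subsection{Prior Work}
Blind aggregation has been pursued with large antenna arrays \cite{amiri}, energy detection \cite{wen}, and lattice codes \cite{fedcpu,aircpu}. These works analyze particular transceivers. The limits of computation in \cite{jeon,dong} assume globally known channels, and the feedback in \cite{dahl} serves to estimate the channel over which the devices then transmit. For compute-and-forward \cite{nazer11}, the best lattice computation rate has $1/K$ degrees of freedom for almost every channel \cite{oen}. This bound concerns one family of codes, and signal alignment improves on that family when the channels are known \cite{niesen}. Aligned image sets \cite{davoodi} give converses for all codes under channel uncertainty. In its basic form, that method needs a fresh coefficient for every symbol, whereas a coefficient in \cite{fedcpu} lasts for a whole update.

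Maddah-Ali and Tse \cite{mat} discovered that completely outdated CSIT is useful in broadcast channels, and our scheme follows their principle of repairing past interference. Its schedule comes from coded caching \cite{man} and is a variant of the digit-based constructions in \cite{yan,shangguan}. We shorten the schedule by using nearly disjoint sets \cite{nw}, as was done for induced matchings in \cite{fischer}. The converse uses the entropy calculus of sums \cite{kv,madiman,tao} and the product structure of communication protocols \cite{bjks}. To our knowledge, neither bound on the dependence on $R$ was previously known.

\subsection{Key Contributions}
\textit{Compute-Eliminate Scheme:} A round of $B$ slots divides by $B$ the number of coordinates on which a device still has something to send. The devices that remain on a coordinate cancel their own interference afterwards. This gives the exact sum in $O(RK^{1/R})$ slots with one antenna (Theorems 1 and 2).

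\textit{Converse for All Codes:} If the rounds have $T_1,\ldots,T_R$ slots, then reliable aggregation requires $\prod_t(16\theta T_t)\ge K/8$. Here $\theta$, defined in \eqref{theta}, is roughly the number of quantized updates that fit in one slot (Theorem 3 and Corollary 1). The proof follows the server's uncertainty about partial sums at all group sizes simultaneously. The two bounds match up to a factor independent of $K$ and $R$ (Theorem 5).

\textit{System Insights:} Two rounds cost order $\sqrt K$ slots with unrestricted feedback, but order $K$ slots if each device learns only its own channel (Theorem 4). The tradeoff also limits learning itself, whether or not the algorithm ever decodes a sum (Corollary 2).

\section{System Model}
\subsection{Setup}
There are $K\ge32$ single-antenna devices and a server with $M$ antennas. The model has $s$ parameters, and a slot has $s$ channel uses, as in \cite{fedcpu}. In slot $n$, the server receives
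\begin{align}\label{channel}
\mathbf Y_n=\sum_{k=1}^K\mathbf h_{k,n}\mathbf x_{k,n}^\top+\mathbf Z_n\in\mathbb C^{M\times s}.
\end{align}
The noise entries are independent $\mathcal{CN}(0,1)$. The vectors $\mathbf h_{k,n}\in\mathbb C^M$ are independent copies of a vector $\mathbf h$. For every choice of the devices' inputs, the signals obey $\E\|\mathbf x_{k,n}\|^2\le s\,\SNR$.

\textbf{Assumption 1 (Sign Symmetry):} The vectors $\mathbf h$ and $-\mathbf h$ have the same law, and each entry has unit second moment.

\textbf{Assumption 2 (Deep Fades):} The first entry $h$ of $\mathbf h$ satisfies $\kappa=\E\{1/|h|\}<\infty$.

Independent uniform phases imply the symmetry in Assumption 1. Assumption 2 is needed only for the scheme. Jensen's inequality gives $\kappa\ge1$, and Rayleigh fading has $\kappa=\sqrt\pi$.

The $T$ slots are divided into $R$ consecutive \emph{rounds} of prescribed lengths $T_1,\ldots,T_R\ge1$. At the end of a round, the server knows its channels exactly and may broadcast any message without error. A device's signals may depend arbitrarily on its input, on private and common randomness, and on earlier broadcasts. The case $R=1$ has no feedback. We call the feedback \emph{local} if each device is told only its own channel vectors from earlier rounds.

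\subsection{Learning Algorithm}
In one global iteration of \texttt{FedAvg} \cite{mcmahan}, each device computes a model update and the server averages the updates. Following \cite{fedcpu}, device $k$ normalizes and dithers its update and quantizes it to a lattice point. Only finitely many points can occur. After a common shift, the integer coordinates of this point in a lattice basis form a vector
\begin{align}
W_k\in\{0,\ldots,q-1\}^s,\qquad q\ge2.
\end{align}
Equal-weight aggregation amounts to recovering $S=\sum_kW_k$, with addition over the integers.

\begin{definition}
A scheme is \emph{reliable} if, for every input, the expected fraction of wrongly recovered entries of $S$ is at most $1/K$. The least number of slots of a reliable scheme with at most $R$ rounds is denoted by $T^*(R)$.
\end{definition}

\subsection{Lattice and Entropy Preliminaries}
We write $[x]_Q$ for the representative of $x$ modulo the lattice $Q\mathbb Z$ in $[-Q/2,Q/2)$. Discrete entropy is $\Hd$ and mutual information is $\I$, both in nats.

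\begin{definition}
A \emph{pair} $V=(U_V,S_V)$ consists of a complex random array with finite second moment and an integer random vector with finite support. Pairs are added componentwise. A pair is \emph{regular} if $U_V$ contains a nondegenerate Gaussian summand independent of the rest of the pair. Its entropy is
\begin{align}
\hm(V)=\hm(U_V)+\Hd(S_V\mid U_V),
\end{align}
where $\hm(U_V)$ is differential entropy.
\end{definition}

This entropy is translation invariant. Hence, if $N$ is regular and independent of $V$, then
\begin{align}\label{mi}
\hm(N+V)-\hm(N)=\I(V;N+V).
\end{align}
The first lemma is standard \cite{kv,madiman}.

\begin{lemma}\label{concave}
Let $V_1,\ldots,V_n$ be independent and regular given $\mathcal F$. Suppose that the sum of any $i$ of them has conditional entropy $\varphi(i)$. Then $\varphi$ is nondecreasing and has nonincreasing increments. Moreover, if $V$ is the sum of all the pairs and $N$ is the sum of some of them, then
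\begin{align}\label{subsum}
\Hd(S_N\mid U_N,\mathcal F)\le\Hd(S_V\mid U_V,\mathcal F).
\end{align}
\end{lemma}
\begin{IEEEproof}
By \eqref{mi}, $\varphi(i+1)-\varphi(i)$ equals $\I(V_1;V_1+\cdots+V_{i+1}\mid\mathcal F)$. This is nonnegative, and it is nonincreasing in $i$ by data processing. For \eqref{subsum}, condition the right side further on the pairs that do not occur in $N$.
\end{IEEEproof}

The second lemma drives both converses. It applies to dependent pairs whose signals cancel while their messages add.

\begin{lemma}\label{cancel}
Let $V^1,\ldots,V^p$ be pairs with an arbitrary joint law such that $\sum_iV^i=(0,pS_0)$. Let $N_1,\ldots,N_p$ be regular pairs, independent of one another and of $\mathbf V=(V^1,\ldots,V^p)$. Then $N=\sum_iN_i$ satisfies
\begin{align}
\Hd(S_0)-\Hd(S_N\mid U_N)\le\sum_{i=1}^p\big[\hm(N_i+V^i)-\hm(N_i)\big].
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $N'=N+(0,pS_0)$. Since $N'$ and $N$ have the same first component,
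\begin{align}
\I(\mathbf V;N')&=\Hd(S_N+pS_0\mid U_N)-\Hd(S_N\mid U_N)\nonumber\\
&\ge\Hd(S_0)-\Hd(S_N\mid U_N).
\end{align}
The inequality follows by conditioning the first term on $S_N$, because multiplication by $p$ is injective on integer vectors. On the other hand, $N'$ is the sum of the observations $N_i+V^i$, which are independent given $\mathbf V$. Therefore $\I(\mathbf V;N')\le\sum_i\I(V^i;N_i+V^i)$, and \eqref{mi} completes the proof.
\end{IEEEproof}

\section{Compute-Eliminate Scheme}
The scheme uses only the first antenna. Set $Q=Kq$ and $\eta=2\sqrt{\SNR}/Q$. Device $k$ keeps a residual vector $r_k$, initially $[W_k]_Q$. The server keeps an accumulator $g$, initially zero. Every round preserves
\begin{align}\label{invariant}
g+\sum_{k=1}^Kr_k\equiv S+\nu\pmod Q,
\end{align}
where $\nu$ collects the channel noise. At the end, all residuals are zero.

The schedule is built from an integer $B\ge2$ and sets $\mathcal A_1,\ldots,\mathcal A_K\subseteq\{1,\ldots,d\}$ of size $a$, any two of which share at most $\lambda<a$ elements. Let $\mathcal I=\{0,\ldots,B-1\}^d$. For a word $i\in\mathcal I$, define
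\begin{align}
\sigma_k(i)=\big(i\text{ with its digits in }\mathcal A_k\text{ set to }0,\ \ i|_{\mathcal A_k}\big),
\end{align}
where $i|_{\mathcal A_k}$ lists the removed digits in order. This is an injection from $\mathcal I$ into $\mathcal I\times\{0,\ldots,B-1\}^a$. Let $\mathcal Z_k$ be the set of words with at most $\lambda$ nonzero digits in $\mathcal A_k$. Its density in $\mathcal I$ is
\begin{align}
\gamma=B^{-a}\sum_{l=0}^{\lambda}\binom al(B-1)^l.
\end{align}

\begin{lemma}\label{schedule}
If $k\ne j$ and $\sigma_j(i)$ lies in the range of $\sigma_k$, then $i\in\mathcal Z_k$.
\end{lemma}
\begin{IEEEproof}
The first component of $\sigma_j(i)$ agrees with $i$ outside $\mathcal A_j$, and by hypothesis it vanishes on $\mathcal A_k$. Thus all nonzero digits of $i$ in $\mathcal A_k$ lie in $\mathcal A_k\cap\mathcal A_j$.
\end{IEEEproof}

\subsection{Transmission Scheme}
Split the model into blocks of $s_0=B^{d(R-1)}$ coordinates, padding with zeros if needed. Label the coordinates of a block by $(i_1,\ldots,i_{R-1})\in\mathcal I^{R-1}$. Device $k$ is \emph{active} on a coordinate in round $t$ if $i_1,\ldots,i_{t-1}\in\mathcal Z_k$. Its residual will be zero wherever it is inactive.

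In a round $t<R$, a \emph{fiber} is a set of $B^d$ coordinates of one block that differ only in $i_t$. We index them by $i=i_t$. All coordinates of a fiber have the same set $\mathcal K$ of active devices. The devices to be eliminated from coordinate $i$ are
\begin{align}
\mathcal J(i)=\{j\in\mathcal K:\ i\notin\mathcal Z_j\}.
\end{align}
Each fiber is given its own $B^{d+a}$ channel uses, labeled by $\mathcal I\times\{0,\ldots,B-1\}^a$. In use $u$, we write the received symbol as $y[u]=\sum_kh_k[u]x_k[u]+z[u]$. The devices proceed as follows.

1) For each $i\in\mathcal I$, device $k\in\mathcal K$ transmits $x_k[\sigma_k(i)]=\eta r_k(i)$. All other symbols are zero.

2) After the round, the server broadcasts the first-antenna channel coefficients, which are $K$ numbers per slot.

3) A device $k\in\mathcal J(i)$ sets $r_k(i)=0$. A device $k\in\mathcal K\setminus\mathcal J(i)$ replaces $r_k(i)$ by
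\begin{align}\label{update}
\bigg[r_k(i)-\sum_{j\in\mathcal J(i)}\mathfrak{Re}\bigg\{\frac{h_k[\sigma_j(i)]\,x_k[\sigma_j(i)]}{\eta\,h_j[\sigma_j(i)]}\bigg\}\bigg]_Q .
\end{align}
This requires only the broadcast and the device's own symbols.

4) In round $R$, each active device gets a separate channel use for each coordinate on which it is active. It transmits $\eta$ times its residual and then sets the residual to zero.

Residuals have magnitude at most $Q/2$, so every symbol has power at most $\SNR$.

\subsection{Aggregation Scheme}
After a round $t<R$, the server adds
\begin{align}\label{server}
\sum_{j\in\mathcal J(i)}\mathfrak{Re}\bigg\{\frac{y[\sigma_j(i)]}{\eta\,h_j[\sigma_j(i)]}\bigg\}
\end{align}
to $g(i)$. After round $R$, it adds $\mathfrak{Re}\{y[u]/(\eta h_j[u])\}$ for each use $u$ in which a device $j$ sent that coordinate. Finally, it rounds $g$ to the nearest integer vector and reduces the entries modulo $Q$ into $\{0,\ldots,Q-1\}$.

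As a toy example, take three devices, $B=2$, $\mathcal A_k=\{k\}$, and $\lambda=0$. Devices 1 and 2 are eliminated from coordinate $110$. The server reads device 1 in use $(010,1)$ and device 2 in use $(100,1)$. In both uses, the only interferer is device 3, which remains on this coordinate and subtracts its interference from its residual.

\begin{theorem}\label{scheme}
For every input, each entry of $S$ is recovered with error probability at most $\kappa K^2q/\sqrt{\SNR}$. In particular, the scheme is reliable if $\SNR\ge\kappa^2K^6q^2$. If $s_0$ divides $s$, it uses
\begin{align}\label{slots}
(R-1)B^a+\lceil K\gamma^{R-1}\rceil
\end{align}
slots. For any $s\ge s_0$, it uses at most twice as many.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{schedule}, no device in $\mathcal J(i)\setminus\{j\}$ transmits in use $u=\sigma_j(i)$. The $j$-th term of \eqref{server} is therefore
\begin{align}
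r_j(i)+\!\!\sum_{k\in\mathcal K\setminus\mathcal J(i)}\!\!\mathfrak{Re}\bigg\{\frac{h_k[u]x_k[u]}{\eta h_j[u]}\bigg\}+\mathfrak{Re}\bigg\{\frac{z[u]}{\eta h_j[u]}\bigg\}.
\end{align}
Step 3 removes the first term from the residual of device $j$, and \eqref{update} removes each interference term from the residual of the device that caused it. Thus \eqref{invariant} is preserved, with one new noise term for each eliminated device. Round $R$ acts in the same way without interference.

Each device leaves each coordinate exactly once. An entry of $\nu$ is thus a sum of $K$ terms, each of mean magnitude at most $\kappa/\eta$. The entries of $S$ lie in $\{0,\ldots,Q-1\}$, so an error requires noise of magnitude at least $1/2$. By Markov's inequality, this has probability at most $2K\kappa/\eta=\kappa K^2q/\sqrt{\SNR}$.

A round $t<R$ takes $B^a$ channel uses per coordinate. In round $R$, each device is active on a fraction $\gamma^{R-1}$ of the coordinates. This gives \eqref{slots}. For $s\ge s_0$, padding at most doubles the number of coordinates.
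\end{IEEEproof}

The next theorem gives two choices of the sets $\mathcal A_k$.

\begin{theorem}\label{upper}
(i) For every $R\ge1$ and $s\ge\lceil K^{1/R}\rceil^{K(R-1)}$, the scheme can be run with $T\le4RK^{1/R}$.

(ii) For every $R\ge1$ and $\varepsilon>0$, there is $C=C(R,\varepsilon)$ such that, for $s\ge(2^RK)^C$, it can be run with $T\le4RK^{1/R+\varepsilon}$.
\end{theorem}
\begin{IEEEproof}
(i) Take $d=K$, $\mathcal A_k=\{k\}$, $\lambda=0$, and $B=\lceil K^{1/R}\rceil$. Then $\gamma=1/B$, and \eqref{slots} is at most $RB\le2RK^{1/R}$.

(ii) Let $H_2$ be the binary entropy function in bits, and choose $\delta\in(0,1/2)$ with $H_2(\delta)\le\varepsilon$. Take $B=2$ and
\begin{align}
a=\Big\lceil\frac{\log_2K}R\Big\rceil,\quad\lambda=\lfloor\delta a\rfloor,\quad C=\lceil2^{(R+1)/\delta}\rceil.
\end{align}
A string in $\{1,\ldots,C\}^a$ agrees in more than $\lambda$ positions with at most $2^aC^{a-\delta a}$ strings. Greedy selection therefore finds at least $(C^\delta/2)^a\ge2^{Ra}\ge K$ strings, any two of which agree in at most $\lambda$ positions. Let $\mathcal A_k$ be the set of position--letter pairs of the $k$-th string, so that $d=Ca$. Then $s_0\le(2^RK)^C$. Also $\gamma\le2^{-a(1-H_2(\delta))}$, which gives $K\gamma^{R-1}\le K^{1/R+\varepsilon}$. Since $2^a\le2K^{1/R}$, the count \eqref{slots} is at most $2RK^{1/R+\varepsilon}$.
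\end{IEEEproof}

\begin{remark}
When all entries are correct, the server holds the lattice combination with all-one coefficients. The second receiver layer of \cite{fedcpu} can then be applied with no coefficient mismatch.
\end{remark}

\section{Converse Analysis}
The bounds in this section hold for every $s$, $M$, and SNR. Define
\begin{align}\label{theta}
\theta=\frac{M\ln\big(K^2q(1+K\,\SNR)\big)}{\ln q}\ge1.
\end{align}
We allow several devices to share an input, since this will be needed for the learning bound.

\begin{theorem}\label{main}
Partition the devices into $2^L$ nonempty groups. Give the devices of group $v$ access to a vector $W_v$, where the $W_v$ are independent and uniform on $\{0,\ldots,q-1\}^s$, and put $S=\sum_vW_v$. For any $R$-round scheme, let $\mathcal O$ consist of all received signals, all channels, and all randomness known to the server. Set $\rho=\Hd(S\mid\mathcal O)/(s\ln q)$. Then
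\begin{align}\label{product}
\sum_{t=1}^R\log_2(16\theta T_t)\ge(L+1)(1-\rho).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{corollary}\label{lower}
Every reliable $R$-round scheme satisfies
\begin{align}
\prod_{t=1}^R(16\theta T_t)\ge\frac K8,\qquad T\ge\frac{RK^{1/R}}{128\,\theta}.
\end{align}
\end{corollary}
\begin{IEEEproof}
Take $L=\lfloor\log_2K\rfloor$. In each group, let one device have input $W_v$ and the others input zero. An entry of $S$ takes at most $Kq$ values. Fano's inequality, applied to each entry and averaged, gives
\begin{align}\label{fano}
\rho\le\frac{\ln(eK)+\ln(Kq)}{K\ln q}\le\frac{3+2\log_2K}{K}.
\end{align}
For $K\ge32$, this yields $\rho\le1/2$ and $(L+1)\rho\le3$. The right side of \eqref{product} is then at least $\log_2K-3$. The bound on $T$ follows from the arithmetic--geometric mean inequality.
\end{IEEEproof}

\begin{remark}
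The proof never uses the coherence time. Besides the second moments, it needs only that the channels are independent across devices and rounds, and that negating all coefficients of one device in one round preserves their law. It therefore also covers fast fading, and fading that is constant over a whole round.
\end{remark}

In \eqref{update}, a device uses the coefficients of other devices. The next theorem shows that a device's own coefficients cannot suffice.

\begin{theorem}\label{local}
Every reliable $R$-round scheme with local feedback satisfies
\begin{align}
T\ge\frac{K}{4^{R+1}\theta}.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{Round Selection}
Combining the two sides gives the main result.

\begin{theorem}\label{law}
Suppose that $\kappa^2K^6q^2\le\SNR\le q^b$ for some $b$. For every $1\le R\le\ln K$,
\begin{align}\label{thelaw}
\frac{RK^{1/R}}{256\,Mb}\le T^*(R)\le4RK^{1/R}.
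\end{align}
The lower bound holds for all $s$, and the upper bound holds for $s\ge\lceil K^{1/R}\rceil^{K(R-1)}$. For $R>\ln K$, fixed $M$ and $b$, and sufficiently large $s$, we have $T^*(R)=\Theta(\log K)$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorems \ref{scheme} and \ref{upper}(i). The hypotheses give $K^2q(1+K\,\SNR)\le\SNR^2$, so $\theta\le2Mb$. The function $x\mapsto xK^{1/x}$ decreases on $(0,\ln K]$. Hence Corollary \ref{lower} gives the lower bound for schemes with at most $R$ rounds. The same function is always at least $e\ln K$, and it is $O(\log K)$ at $x=\lfloor\ln K\rfloor$. This proves the last statement.
\end{IEEEproof}

\begin{remark}
The hypothesis includes the usual high-SNR limit, in which $K$ is fixed and $q$ is a power of the SNR below $1/2$. It also includes growing $K$ with polynomial $q$ and SNR. The exponent is the same for coarse quantizers and smaller models. Fix $M$, $R$, and $\varepsilon>0$, and let $q\ge2$ satisfy $\kappa^2K^6q^2\le\SNR\le K^{O(1)}$. Then $\theta=O(\log K)$, so Corollary \ref{lower} and Theorem \ref{upper}(ii) give
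\begin{align}
K^{1/R-o(1)}\le T^*(R)\le4RK^{1/R+\varepsilon}
\end{align}
once $s$ exceeds a fixed polynomial in $K$.
\end{remark}

An FL algorithm need not decode any sum, so we also bound the optimality gap directly. Consider
\begin{align}
F(\mathbf w)=\frac1{2K}\sum_{k=1}^K\|\mathbf w-\mathbf c_k\|^2,
\end{align}
where device $k$ holds $\mathbf c_k\in[0,1]^s$, and let $F^*$ be its minimum. One exact gradient step minimizes this loss. Broadcasts of the model count as feedback.

\begin{corollary}\label{learning}
Fix $M$, $R$, and $\alpha>0$, and let $\SNR\le K^{O(1)}$. Suppose that an algorithm with $R$ rounds in total outputs $\mathbf w$ with $\E\{F(\mathbf w)\}-F^*\le sK^{-\alpha}$ for all data. Then
\begin{align}
T\ge K^{\min\{\alpha,2\}/(2R)-o(1)}.
\end{align}
For $\alpha\ge2$, the exponent is sharp: for every $\varepsilon>0$, this gap is reached in $4RK^{1/R+\varepsilon}$ slots once $s$ and the SNR exceed fixed polynomials in $K$.
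\end{corollary}
\begin{IEEEproof}
We have $F(\mathbf w)-F^*=\frac12\|\mathbf w-\bar{\mathbf c}\|^2$, where $\bar{\mathbf c}$ is the mean of the $\mathbf c_k$. Fix $0<\xi<\min\{\alpha,2\}/2$. Take $q=2$, $L=\lfloor\xi\log_2K\rfloor$, and $n_0=\lfloor K/2^L\rfloor\ge K^{1-\xi}/2$. Let $n_0$ devices of group $v$ hold $W_v$, and let any remaining devices hold zero. Then $K\mathbf w/n_0$ estimates $S$ with mean squared error at most $8K^{2\xi-\alpha}$ per entry. After rounding, the expected fraction of wrong entries is at most $32K^{2\xi-\alpha}$, so Fano's inequality gives $\rho=o(1)$. Theorem \ref{main} yields $(16\theta T)^R\ge K^{\xi-o(1)}$ with $\theta=O(\log K)$. Since $\xi$ was arbitrary, the lower bound follows.

For the upper bound, round the data to a uniform grid of $q=\lceil K^{\alpha/2}\rceil+1$ points in $[0,1]$. Run the scheme of Theorem \ref{upper}(ii) with $\SNR\ge\kappa^2K^{4+2\alpha}q^2$, and clip the resulting mean to $[0,1]^s$. Rounding contributes at most $K^{-\alpha}/4$ to the mean squared error of an entry, and decoding errors contribute at most $K^{-\alpha}$.
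\end{IEEEproof}

\section{Conclusions}
In the regime of Theorem \ref{law}, equal-weight aggregation without current CSIT costs $\Theta(RK^{1/R})$ slots in $R\le\ln K$ rounds. A modulo-lattice scheme attains this order with one antenna and channel feedback alone. Neither other codes nor output feedback can improve the order, and local feedback cannot attain it with a fixed number $R\ge2$ of rounds.

The results leave some gaps. The scheme needs an SNR polynomial in $K$, whose degree we have not optimized, and it transmits analog residuals after the first round. The constant-factor upper bound needs exponentially large models, while polynomial size costs a factor $K^\varepsilon$. The optimal tradeoff at fixed SNR, its dependence on a growing number of antennas, and the exact exponent in Corollary \ref{learning} for $\alpha<2$ are not determined here.

\appendices
\section{Proof of Theorem \ref{main}}
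We place the groups at the leaves of a binary tree. At each level, a genie reveals the separate contribution of every node to the received signal. We count the levels at which the sum of a node's inputs is still uncertain, and show that round $t$ lowers this count by at most $\log_2(16\theta T_t)$.

\textit{1) The genies:} Order the groups by a uniformly random permutation that is independent of everything else and is not used by the scheme. Let $\Omega$ consist of this permutation, the common randomness, and the server's randomness. Write the noise as a sum of $2^L$ independent shares, one for each group, with $\mathcal{CN}(0,2^{-L})$ entries.

For $0\le\ell\le L$, the nodes of level $\ell$ are the consecutive blocks of $2^\ell$ groups. For the $i$-th node, let $S_i^\ell$ be the sum of its vectors $W_v$. Let $U_{i,t}^\ell$ be the contribution of its devices and noise shares to \eqref{channel} during round $t$. Thus $\sum_iU_{i,t}^\ell$ is the signal received in that round. With $\mathbf H_t$ denoting the channels of round $t$, define
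\begin{align}
\G_t^\ell&=\big(\Omega,\ (\mathbf H_r)_{r\le t},\ (U_{i,r}^\ell)_{i,\,r\le t}\big),\\
f_t(\ell)&=\Hd(S_1^\ell\mid\G_t^\ell).
\end{align}
The variable $\G_t^{\ell+1}$ is a function of $\G_t^\ell$. Each $\G_t^\ell$ determines all broadcasts up to the end of round $t$.

\textit{2) Conditional independence:} Fix $\ell$. Let $\omega_i$ consist of the inputs and private randomness in node $i$. Given $\Omega$ and the channels, the $\omega_i$ are independent. Given also all $\omega_i$, the density of $(U_{i,r}^\ell)_{i,\,r\le t}$ at a point $(u_{i,r})$ is
\begin{align}
\prod_i\prod_{r\le t}\phi(u_{i,r}-\mu_{i,r}).
\end{align}
Here $\phi$ is a Gaussian density. The noiseless signal $\mu_{i,r}$ depends only on $\omega_i$, $\Omega$, the channels up to round $r$, and the values $u_{i',r'}$ with $r'<r$. For fixed $(u_{i,r})$, this likelihood is a product of functions of the individual $\omega_i$. Hence the $\omega_i$ are independent given $\G_t^\ell$.

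Now fix a round $t$ and put $\mathcal F^\ell=(\G_{t-1}^\ell,\mathbf H_t)$. The channels and noise shares of round $t$ are independent of the past and of the $\omega_i$. Therefore, the pairs
\begin{align}
V_i^\ell=(U_{i,t}^\ell,S_i^\ell)
\end{align}
are independent and regular given $\mathcal F^\ell$. In particular,
\begin{align}\label{fforms}
f_{t-1}(\ell)=\Hd(S_1^\ell\mid\mathcal F^\ell),\quad f_t(\ell)=\Hd(S_1^\ell\mid U_{1,t}^\ell,\mathcal F^\ell).
\end{align}
Reordering the nodes of level $\ell$ preserves the law of the permutation and only relabels the genie's observations. The sum of any $i$ distinct pairs of level $\ell$ thus has the same entropy given $\mathcal F^\ell$. We denote it by $\varphi_\ell(i)$, and Lemma \ref{concave} applies.

For $0\le\ell\le\ell'\le L$, set
\begin{align}
e(\ell,\ell')=\hm(V_1^{\ell'}\mid\mathcal F^\ell)=\varphi_\ell(2^{\ell'-\ell}).
\end{align}
This is nondecreasing in $\ell'$ by Lemma \ref{concave}. It is nondecreasing in $\ell$ because a larger $\ell$ means less conditioning.

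The current channels are independent, have zero mean, and are independent of the current signals. Hence the average received power is at most $1+K\,\SNR$. The Gaussian entropy bound and the noise share of one group give, respectively,
\begin{align}
e(L,L)&\le s\ln(Kq)+sMT_t\ln\big(\pi e(1+K\,\SNR)\big),\nonumber\\
e(0,0)&\ge sMT_t\ln(\pi e/K).
\end{align}
All these entropies are thus finite, and
\begin{align}\label{range}
e(L,L)-e(0,0)\le\theta T_t\,s\ln q.
\end{align}

\textit{3) One round at one level:} Let $j\ge2$, $0\le\ell\le L-j$, and $m=2^{j-2}$. The first node of level $\ell+j$ consists of the first $4m$ nodes of level $\ell$. Define
\begin{align}
&V^\pm=(\pm U_{1,t}^\ell,S_1^\ell),\nonumber\\
&N_+=\sum_{i=2}^{2m}V_i^\ell,\qquad N_-=\sum_{i=2m+1}^{4m-1}V_i^\ell.
\end{align}
Each of $N_\pm$ has $2m-1$ summands, and $V^++V^-=(0,2S_1^\ell)$.

Negate the round-$t$ channels and noise shares of the first node. The transmitted signals do not change, since they depend only on earlier rounds. By Assumption 1, this operation preserves the joint law given $\G_{t-1}^\ell$. It maps $V^+$ to $V^-$, leaves $N_-$ unchanged, and acts bijectively on $\mathbf H_t$. Consequently,
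\begin{align}
\hm(N_-+V^-\mid\mathcal F^\ell)=\hm(N_-+V^+\mid\mathcal F^\ell)=\varphi_\ell(2m).
\end{align}
Apply Lemma \ref{cancel} with $p=2$ for each value of $\mathcal F^\ell$, and average. With $N=N_++N_-$, we obtain
\begin{align}\label{step}
&f_{t-1}(\ell)-\Hd(S_N\mid U_N,\mathcal F^\ell)\nonumber\\
&\qquad\le2\big[\varphi_\ell(2m)-\varphi_\ell(2m-1)\big]\nonumber\\
&\qquad\le\frac2m\big[\varphi_\ell(2m)-\varphi_\ell(m)\big],
\end{align}
where the last step uses the nonincreasing increments. By \eqref{subsum}, removal of conditioning, and \eqref{fforms},
\begin{align}
\Hd(S_N\mid U_N,\mathcal F^\ell)&\le\Hd(S_1^{\ell+j}\mid U_{1,t}^{\ell+j},\mathcal F^\ell)\nonumber\\
&\le f_t(\ell+j).
\end{align}
Substituting this into \eqref{step} yields
\begin{align}\label{recursion}
f_t(\ell+j)\ge f_{t-1}(\ell)-2^{3-j}\Delta_\ell,
\end{align}
where $\Delta_\ell=e(\ell,\ell+j-1)-e(\ell,\ell+j-2)\ge0$.

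\textit{4) One round at all levels:} Since $e(\ell,\ell+j-1)\le e(\ell+1,\ell+j-1)$, the positive term of $\Delta_\ell$ is at most the term subtracted in $\Delta_{\ell+1}$. The sum therefore telescopes, and \eqref{range} gives
\begin{align}\label{telescope}
\sum_{\ell=0}^{L-j}\Delta_\ell\le e(L,L)-e(0,0)\le\theta T_t\,s\ln q.
\end{align}
Define the count of uncertain levels as
\begin{align}
\Phi_t=\sum_{\ell=0}^L\min\Big\{1,\frac{f_t(\ell)}{s\ln q}\Big\}.
\end{align}
Because $\Delta_\ell\ge0$, inequality \eqref{recursion} remains valid when both values of $f$ are truncated at $s\ln q$. Sum it over $0\le\ell\le L-j$. The $j$ omitted terms of $\Phi_{t-1}$ are each at most one, and the omitted terms of $\Phi_t$ are nonnegative. By \eqref{telescope},
\begin{align}\label{drop}
\Phi_{t-1}-\Phi_t\le j+2^{3-j}\theta T_t.
\end{align}
This also holds for $j>L$, since then $\Phi_{t-1}\le L+1\le j$.

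Choose the integer $j=\log_2(\theta T_t)+2+x$ with $x\in[0,1)$. It is at least $2$. By convexity, $x+2^{1-x}\le2$ on $[0,1]$, so \eqref{drop} becomes
\begin{align}\label{final}
\Phi_{t-1}-\Phi_t\le\log_2(16\theta T_t).
\end{align}

\textit{5) Initial and final values:} A sum of independent vectors has at least the entropy of one summand. Hence $f_0(\ell)\ge s\ln q$ and $\Phi_0=L+1$. At the end, the independence in step 2 gives
\begin{align}
f_R(\ell)&=\Hd\big(S_1^\ell\mid\G_R^\ell,(S_i^\ell)_{i\ne1}\big)\nonumber\\
&=\Hd\big(S\mid\G_R^\ell,(S_i^\ell)_{i\ne1}\big)\le\Hd(S\mid\mathcal O),
\end{align}
because $\G_R^\ell$ determines $\mathcal O$. Thus $\Phi_R\le(L+1)\rho$. Summing \eqref{final} over $t$ proves \eqref{product}.

\section{Proof of Theorem \ref{local}}
Put $p=2^R$. If $K\le p$, the bound is less than one. Otherwise, $m=\lfloor(K-1)/p\rfloor$ is positive, and $K\le(m+1)p\le2mp$.

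Let the $W_k$ be independent and uniform. Split the noise into $K$ equal independent shares, and order the devices by an independent uniform permutation. Let $\mathcal F$ consist of this permutation, the common and server randomness, and the channels of all rounds. Let $V_k=(U_k,W_k)$, where $U_k$ is the contribution of the $k$-th device and its noise share to all $T$ slots.

Since the feedback is local, the $V_k$ are independent and regular given $\mathcal F$. By the random ordering, the sum of any $i$ of them has a common conditional entropy $\varphi(i)$. The calculation leading to \eqref{range} gives $\varphi(K)-\varphi(1)\le\theta Ts\ln q$. By Lemma \ref{concave},
\begin{align}\label{localinc}
\varphi(m+1)-\varphi(m)\le\frac{\theta Ts\ln q}m.
\end{align}

For $\epsilon\in\{-1,1\}^R$, let $V^\epsilon$ be the pair that the first device would produce if its channels and noise share in each round $t$ were multiplied by $\epsilon_t$. All $p$ copies use the same input and the same private randomness. The signal transmitted in round $t$ depends on the signs only through $\epsilon_1,\ldots,\epsilon_{t-1}$. The round-$t$ contribution of $V^\epsilon$ is therefore $\epsilon_t$ times a quantity that does not depend on $\epsilon_t$. It follows that
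\begin{align}
\sum_\epsilon V^\epsilon=(0,pW_1).
\end{align}

Choose $p$ disjoint sets of $m$ indices from $\{2,\ldots,K\}$, one for each $\epsilon$. Let $N_\epsilon$ be the sum of the pairs in the corresponding set, and let $N=\sum_\epsilon N_\epsilon$. With local feedback, changing the signs of the first device does not affect $N_\epsilon$. The change also preserves the joint law and acts bijectively on $\mathcal F$. Hence $\hm(N_\epsilon+V^\epsilon\mid\mathcal F)=\varphi(m+1)$.

Lemma \ref{cancel}, applied given $\mathcal F$ and combined with \eqref{localinc}, now gives
\begin{align}
s\ln q-\Hd(S_N\mid U_N,\mathcal F)\le\frac pm\,\theta Ts\ln q.
\end{align}
By \eqref{subsum}, the subtracted term is at most $\Hd(S\mid\mathcal O)$. The Fano bound \eqref{fano} applies to these inputs as well, so this term is at most $\frac12s\ln q$. Therefore $T\ge m/(2p\theta)\ge K/(4p^2\theta)$, which is the claim.

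\end{document}
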